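# Limits of Optimality Conditions for Inelastic Flows: A Counterexample, an Undecidability Theorem, and a Generic Characterization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chiang, Zhang, and Hande showed that the canonical price-based algorithm reaches a globally optimal rate allocation, even with nonconcave utilities, if the price-based allocation is continuous at the optimal prices. They also stated that continuity at some optimal price is necessary. This paper examines whether these conditions can be sharpened into an exact test.**

**We first show that continuity is not necessary. We then show that no algorithm decides convergence from a given initial price. For each step size rule β/t^θ, with β > 0 rational and 0 ≤ θ ≤ 1, we construct one fixed network of elastic and real-time flows whose rates converge if and only if a computation encoded in the initial prices halts. The network has zero duality gap, a unique optimal allocation, and a unique optimal price. The result holds for every tie-breaking rule. It also holds for zero initial prices when the input is placed in the utilities. Specially chosen capacities are unavoidable: for utilities satisfying a mild regularity assumption, continuity is necessary for almost every capacity vector.**

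**Keywords:** Network utility maximization, Inelastic flows, Pricing, Subgradient method, Undecidability.

## I. Introduction and Review

### A. Overview

Since the work of Kelly, Maulloo, and Tan [6], rate allocation has been viewed as distributed utility maximization. Links adjust prices according to their loads, and sources respond to the prices on their routes. With strictly concave utilities, convergence of the prices implies convergence of the rates. With inelastic flows, an arbitrarily small price change can switch a source on or off, and the rates may never settle.

Chiang, Zhang, and Hande [3] asked when the rates converge to a global optimum nevertheless. They made three statements about the price-based rate allocation:

- Continuity at all optimal prices is sufficient [3, Theorem 2].
- Continuity at some optimal price is necessary [3, Theorem 3].
- For a strictly convex dual function, continuity is necessary and sufficient [3, Corollary 1].

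The journal version [5] announces the same sufficient and necessary conditions.

The necessary condition overlooks that prices can approach a discontinuity from one side. One might expect a finer test, involving the direction of approach, to repair it. Our main result is that no computable test determines whether a given run converges. Near a price at which several sources are indifferent, the algorithm can carry out an arbitrary computation, even while its steps shrink to zero.

Section II states the results. Section III turns link prices into timers, and section IV turns timers into counters. The proofs are in the appendices.

### B. Utility maximization and the canonical algorithm

There are $L$ links with capacities $c_l>0$. Source $s$ uses a set $L(s)$ of links and has a utility $U_s$ on a bounded interval $[0,M_s]$. As in [3], any set of links may be a route. The problem is

$$\begin{array}{ll}\text{maximize}&\sum_s U_s(x_s)\\ \text{subject to}&\sum_{s:l\in L(s)}x_s\le c_l,\quad\forall l.\end{array}\tag{1}$$

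Given link prices $\boldsymbol\lambda\succeq0$, write $\lambda^s=\sum_{l\in L(s)}\lambda_l$. The *price-based allocation* assigns to each source a maximizer of $U_s(x)-\lambda^sx$. The dual function is

$$g(\boldsymbol\lambda)=\sum_lc_l\lambda_l+\sum_s\max_x\,[U_s(x)-\lambda^sx],$$

and its minimizers over $\boldsymbol\lambda\succeq0$ are the *optimal prices*. Starting from $\boldsymbol\lambda(1)$, the *canonical algorithm* iterates

$$\begin{aligned}x_s(t)&\in\operatorname{argmax}_x\,[U_s(x)-\lambda^s(t)x],\\ \lambda_l(t+1)&=\Big[\lambda_l(t)+\alpha(t)\Big(\sum_{s:l\in L(s)}x_s(t)-c_l\Big)\Big]^+ .\end{aligned}\tag{2}$$

Throughout, $\alpha(t)=\beta t^{-\theta}$ with $\beta>0$ and $0\le\theta\le1$. This includes constant steps and the rule $\beta/t$ named in [3].

We use two standard consequences of weak duality. If a feasible allocation is price-based for $\boldsymbol\lambda$ and fills every link with a positive price, then both are optimal and the duality gap is zero. Conversely, when the gap is zero, every optimal allocation and every optimal price are related in this way.

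An *on-off source of rate $v$* has a utility on $[0,v]$ with $U(0)=0$ and $U(x)<xU(v)/v$ for $0<x<v$. It sends at rate $v$ when its route price is below the *threshold* $U(v)/v$, and is silent when the price is above it. At the threshold it may do either. The real-time flows of [3] are on-off sources, and so are sources with the smooth utility $\bar U\cdot(x/v)^2$. Either kind may be used below.

### C. Related work

Lee, Mazumdar, and Shroff [8] showed that sigmoidal utilities can make (2) oscillate and congest links. They proposed a self-regulating modification of the sources.

Piecewise affine maps can simulate Turing machines [7]. Those maps are designed freely, whereas (2) must follow subgradients of a single convex function with prescribed steps. The closest result we know in optimization is that of Chatziafratis, Roughgarden, and Wang [2]. They encode polynomial-space computations in online gradient descent, where the objective changes from step to step. Welper [11] traces machines of bounded tape length by descent on a purpose-built loss. Here the objective and its dimension are fixed, and the memory is unbounded.

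Two ideas in our construction are borrowed. Comparing clocks that run at different rates, with a counter value $k$ stored as $2^{-k}$, comes from undecidability proofs for hybrid automata [1], [4]. Computing with the times of short pulses comes from Maass's work on spiking neurons [9]. Our contribution is to realize such a computation within (2), where all signals decay and pulse times can be controlled only approximately.

## II. Optimality Conditions: What Can Be Decided

### A. Is continuity necessary?

**Example 1.** Two sources share a link of capacity $1/4$, and $\alpha(t)=1/t$. The first has $U_1(x)=2\sqrt x-x$ on $[0,1]$, so its rate at price $\lambda$ is $(1+\lambda)^{-2}$. The second has $U_2(x)=4x^2$ on $[0,1/4]$ and is on-off with threshold $1$.

Total demand is strictly decreasing, so $g$ is strictly convex. The allocation $(1/4,0)$ is price-based at $\lambda=1$ and fills the link. It is therefore optimal, and the unique optimal price is a point of discontinuity. A similar placement of the optimal price appears in [3, Appendix C].

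Put $y=\lambda-1$.

- While $y<0$, the price rises by at least $1/(4t)$ per step, so eventually $y\ge0$.
- At $y=0$, either the allocation is $(1/4,0)$ and the price stays fixed, or $y$ becomes positive.
- For $y>0$, the update subtracts $[1/4-(2+y)^{-2}]/t$, which lies in $(0,y/4]$. Thus $y$ stays positive and decreases to zero.

The rates converge to $(1/4,0)$ from every initial price and under every tie-breaking rule. Hence Theorem 3 and Corollary 1 of [3] do not hold as stated.

### B. Can the condition be repaired?

Fix a counter machine $\mathcal M$ for which halting on input $w\in\mathbb N$ is undecidable [10].

**Theorem 1.** Let $\beta>0$ be rational and let $\theta\in[0,1]$. There is a network with rational data that has the following properties.

1. Each source is either on-off, or uses one link and has an increasing, strictly concave, piecewise quadratic utility.
2. The duality gap is zero. The optimal allocation $\mathbf x^*$ and the optimal price $\boldsymbol\lambda^*$ are unique.
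3. From $w$ one can compute a rational price vector $\boldsymbol\lambda^w$ such that, for all initial prices in a neighborhood of $\boldsymbol\lambda^w$ and all ways of breaking ties:
   - If $\mathcal M$ halts on $w$, then $\mathbf x(t)\to\mathbf x^*$.
   - Otherwise $\mathbf x(t)$ has no limit. Some link is overloaded by at least $1/2$ infinitely often, and an on-off source admitted in $\mathbf x^*$ is cut off infinitely often.

In particular, on this network it is undecidable whether (2) converges to the optimal allocation from a given rational initial price. The routes and capacities do not depend on $\beta$ or $\theta$. For a given $\beta$, the same network serves all $\theta\in(0,1)$.

The input can also be moved from the prices to the network.

**Corollary 1.** Fix $\beta$ and $\theta$ as in Theorem 1. It is undecidable, given a network with properties 1 and 2, whether (2) converges to the optimal allocation from $\boldsymbol\lambda(1)=\mathbf 0$. This holds even when only the utilities of the single-link sources vary.

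Section IV of [3] asks real-time flows to wait before their admission is made final. For the unmodified iteration (2), no computable waiting time guarantees that the decisions have stopped changing.

**Corollary 2.** On the network of Theorem 1, no computable function of the rational initial price bounds, for all convergent runs, the last iteration at which an on-off source changes its rate.

### C. Almost all capacities

In Example 1 and Theorem 1, the capacities place the optimal price exactly at the thresholds of on-off sources. For ordinary utilities such a coincidence is required.

Call a utility *regular* if:

- it is continuous and strictly increasing;
- $U(x)-\pi x$ has several maximizers for only finitely many prices $\pi$;
- there are finitely many locally Lipschitz functions of $\pi\ge0$ whose values include all the maximizers.

Example 1 is regular. So is the network of Theorem 1 when its on-off utilities are quadratic.

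**Theorem 2.** Fix the routes and regular utilities. For all capacity vectors outside a set of Lebesgue measure zero, the following holds. If some run of (2) converges to an optimal allocation, then the price-based allocation is continuous at every optimal price.

Combine this with [3, Theorem 2], using step sizes such as $\beta/t$ for which the prices converge. For regular utilities, continuity is then an exact criterion for almost every capacity vector. By Corollary 1, no computable criterion covers all the remaining cases.

## III. Construction: Prices as Timers

Multiplying all utilities, prices, and step sizes by the same positive number leaves the rates in (2) unchanged. We therefore take $\beta=1$.

### A. Timer programs

A *timer program* has $n\ge3$ *rules*. Rule $r$ has a rational *gain* $\gamma_r>0$ and three sets of rules $\mathcal E(r),\mathcal I(r),\mathcal N(r)$, with

$$r\in\mathcal E(r),\qquad r\in\mathcal I(r),\qquad r\notin\mathcal N(r).$$

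A *configuration* consists of the time $\sigma\ge0$ of the latest event, a set $\mathcal N$ of *enabled* rules, and two real *stamps* $e_r,i_r\le\sigma$ for every rule. Rule $r$ is *due* at time

$$d_r=i_r+\gamma_r(i_r-e_r).\tag{3}$$

When rule $r$ *fires*, the firing time replaces $\sigma$, the stamps $e_{r'}$ for $r'\in\mathcal E(r)$, and the stamps $i_{r'}$ for $r'\in\mathcal I(r)$. The enabled set becomes $\mathcal N(r)$.

The network will fire the enabled rule that is due first, at approximately its due time. It stores a stamp as the size of a decaying price deviation. An old, slowly decaying negative deviation eventually outweighs a newer, faster decaying positive one. This switches on a source that crosses both links.

### B. The network

Fix a timer program and a rational separation parameter $\delta\in(0,1)$. Let $K=5n$. Let $F$ be an integer at least as large as $5/\delta$ and every $1+1/\gamma_r$.

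Every link will have the same optimal price $\Lambda$, and we write $y_l=\lambda_l-\Lambda$. The links and their *decay rates* $\rho_l$ are as follows.

| Links | Decay rate | Role |
|---|---|---|
| $E_r$ | $1$ | stores $e_r$ |
| $I_r$ | $1+1/\gamma_r$ | stores $i_r$ |
| $B_r$ | $1$ if $y_l\ge0$, and $F$ if $y_l<0$ | disables rule $r$ when positive |
| $T_r$ | $F$ | triggers a reset of $E_r$ |
| a bundle $V_r$ of $K$ links | $F$ | prevents unwanted pulses |
| one bundle $P$ of $K$ links | $1$ | keeps the wipe source on |

There are three on-off sources for each rule, and one more. Each has threshold $\Lambda$ times the number of links on its route. Thus it sends when the sum $Y$ of the $y_l$ along its route is negative, and is silent when $Y$ is positive.

| Source | Rate | State in $\mathbf x^*$ | Route |
|---|---|---|---|
| probe $r$ | 1 | off | $E_r$, $I_r$, $B_r$; $T_{r'}$ for $r'\in\mathcal E(r)$; $V_{r'}$ for $r'\ne r$ |
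| reset $r$ | 2 | on | $E_r$, $T_r$ |
| wipe | 2 | on | all $B_r$; $P$ |
| write $r$ | 5 | off | $I_{r'}$ for $r'\in\mathcal I(r)\setminus\{r\}$; $B_{r'}$ for $r'\notin\mathcal N(r)$; $V_r$ |

Each link also carries an elastic source of its own, whose rate in $\mathbf x^*$ is $20$. We set $c_l$ equal to the load of $\mathbf x^*$ on link $l$.

To define the elastic utilities, choose $0<\eta\le1/(1000LF)$ and put

$$h_l=\begin{cases}1-e^{-\eta\rho_l},&\theta=0,\\ \eta\rho_l,&0<\theta<1,\\ 1+\eta\rho_l,&\theta=1.\end{cases}\tag{4}$$

For $\theta>0$, take $\eta$ rational. For $\theta=0$, take $\eta=Q\ln(1+1/Q')$, where $Q$ is a common denominator of the decay rates and $Q'$ is a large integer. All $h_l$ are then rational. On the links $B_r$, the value of $h_l$ depends on the sign of $y_l$.

Let $b_l$ be the total rate of the probe and write sources that cross $l$, and set $\Lambda=50+\max_lb_l$. The elastic source on link $l$ has demand

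$$\phi_l(\pi)=\begin{cases}\Lambda+30-b_l-2\pi,&0\le\pi\le20,\\ [20-h_l(\pi-\Lambda)]^+,&\pi\ge\Lambda-10,\end{cases}\tag{5}$$

with linear interpolation in between. Since $\phi_l(20)\ge40>\phi_l(\Lambda-10)$, this function decreases strictly until it reaches zero. It is the demand of the utility $\int_0^x\phi_l^{-1}$ on $[0,\phi_l(0)]$, which has the form required in Theorem 1.

The first line of (5) serves only to load the input. If $\boldsymbol\lambda(1)\in[0,20]^L$, all on-off sources send at $t=1$, and (2) gives

$$y_l(2)=10-\lambda_l(1).\tag{6}$$

Afterwards we will always have $|y_l|<10$, and (2) becomes

$$y_l(t+1)=(1-h_l\alpha(t))\,y_l(t)+\alpha(t)\sum_{\text{on-off }s:\ l\in L(s)}(x_s(t)-x_s^*).\tag{7}$$

An on-off source *deviates* at iteration $t$ if $x_s(t)\ne x_s^*$. A link is *free* at $t$ if no deviating source crosses it.

### C. How the network runs a program

Program time is measured by the clock

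$$\tau(t)=\eta\sum_{k=2}^{t-1}\alpha(k),\qquad t\ge2.$$

It tends to infinity, with increments at most $\eta$. Relative to the step size, a free link decays on this clock at approximately its decay rate.

**Lemma 1.** There are constants $a\in(0,1)$ and $C_1$, depending only on the network and $\theta$, with the following property. Suppose $2\le t'\le t$, $0<|y_l(t')|<10$, and $l$ is free at $t',\dots,t-1$. Then $y_l$ keeps its sign, $|y_l|$ does not increase, and

$$\left|\ln\frac{|y_l(t)|}{\alpha(t)}-\ln\frac{|y_l(t')|}{\alpha(t')}+\rho_l\big(\tau(t)-\tau(t')\big)\right|\le C_1(1+\tau(t))^a.$$

In formulas, the name of a link now denotes its deviation $y_l$, and the name of a bundle denotes the sum over its links.

Given a configuration, assign a stamp $m_l$ to each link. It is $e_r$ for $E_r$ and $T_r$, it is $i_r$ for $I_r$, and it is $\sigma$ for every other link. The run *represents* the configuration at iteration $t\ge2$ if $\sigma\le\tau(t)\le\sigma+1$, all $|y_l(t)|<10$, and the following hold.

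**(P1)** The links $E_r$, $T_r$, and those of $P$ are negative. The links $I_r$ and those of $V_r$ are positive. Link $B_r$ is negative for $r\in\mathcal N$ and positive otherwise.

**(P2)** We have

$$\min_rV_r>\sum_r|T_r|+\sum_{r\in\mathcal N}|B_r|,\qquad |P|>\sum_{r\notin\mathcal N}B_r,\qquad B_r>|E_r|\quad(r\notin\mathcal N).$$

**(P3)** For each link $l$ there is $t_l\in[2,t]$ such that $l$ is free at $t_l,\dots,t-1$ and

$$\left|\ln\frac{|y_l(t_l)|}{\alpha(t_l)}+\rho_l\big(\tau(t_l)-m_l\big)\right|<3.$$

**Lemma 2.** There are constants $C$ and $\Delta_*$, depending only on the network and $\theta$, with the following properties. Suppose the run represents a configuration at iteration $t_0$.

1. If $\mathcal N$ is empty, no source deviates again and $\mathbf x(t)\to\mathbf x^*$.
2. Let $\Delta\ge\Delta_*$, and suppose $r\in\mathcal N$ satisfies
$$\sigma+\delta\Delta\le d_r\le5\Delta,\qquad d_r-e_r\le5\Delta,\qquad d_{r'}\ge d_r+\delta\Delta\quad(r'\in\mathcal N\setminus\{r\}).$$
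Then the next deviation occurs at an iteration $t$ with $|\tau(t)-d_r|\le C\Delta^a$. Some link is overloaded by at least $1/2$ at $t$, and the wipe source is silent at $t+1$. At $t+3$, the run represents the configuration obtained by firing $r$ at time $\tau(t)$.

Both statements hold however ties are broken.

## IV. Construction: Timers as Counters

The timing error allowed by Lemma 2 grows with $\Delta$, but the relative error tends to zero. We therefore store each counter as the relative position of an event within a time frame, and double the frame length repeatedly.

### A. The machine

The machine $\mathcal M$ has $m$ counters and starts in a nonhalting state with counter values $(w,0,\dots,0)$. Each nonhalting state $q$ tests whether a counter $j(q)$ is zero or positive. The state and the outcome determine the next state and an update $\boldsymbol\zeta\in\{-1,0,1\}^m$. Counters never become negative. Minsky [10] gives such a machine with an undecidable halting problem.

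We may assume that after $N$ steps every counter value $k_j(N)$ satisfies

$$k_j(N)\le w+1+2\sqrt N.\tag{8}$$

To arrange this, add two counters. After each original step, increment the first, move its contents into the second, and move them back. The $i$th original step is then followed by at least $i$ extra steps. Hence at most $1+\sqrt{2N}$ original steps begin within $N$ steps, which gives (8).

### B. Frames and slots

*Frame* $\nu$ is a clock interval $(R_\nu,R_{\nu+1}]$ of length $\Delta_\nu$, with $R_0=0$. An event at time $R_\nu+\chi\Delta_\nu$ has *position* $\chi$. Each frame contains one event for each counter, called its *mark*. Step $N=0,1,\dots$ of the machine occupies frames $2N$ and $2N+1$. A fictitious frame $-1$ holds the input.

Each rule is used in frames of one parity. It has a *coefficient* $\kappa$, gain $\gamma=2\kappa$, and a *reference* in $\{0,1,\dots,m\}$. Reference $0$ is the start of the preceding frame, and reference $j\ge1$ is the mark of counter $j$ in the preceding frame.

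When a rule is enabled in frame $\nu$, its stamp $i_r$ will be $R_\nu$, and $e_r$ will be the time of its reference. If the reference has position $\chi$, then (3) gives

$$d_r=R_\nu+2\Delta_{\nu-1}\,\kappa(1-\chi).\tag{9}$$

We call $\kappa(1-\chi)$ the rule's *nominal position*.

Let $p(z)=z/(1+z)$. For every $p'$ and $u$,

$$\chi=p(z)(1+u),\quad\kappa=\frac{p'}{1-p(z)}\quad\Longrightarrow\quad\kappa(1-\chi)=p'(1-zu).\tag{10}$$

A mark can thus be moved from near $p(z)$ to near $p'$, and its relative displacement is multiplied by $-z$.

The *slots* are the distinct numbers

$$\tfrac12,\qquad p_j=p(8^{-j}),\qquad p_{j,\zeta}=p(8^j2^{-\zeta})\qquad(1\le j\le m,\ \zeta\in\{-1,0,1\}).$$

The $p_j$ lie below $1/2$ and decrease with $j$. The $p_{j,\zeta}$ lie above $1/2$ and increase with $j$, whatever the values of $\zeta$.

Choose rational $\varepsilon,\delta>0$ so that the intervals $[(1-3\varepsilon)p,(1+3\varepsilon)p]$, one for each slot $p$, lie in $(0,1)$ at distance at least $\delta$ from one another and from $0$ and $1$. Require also that $\delta\le8^{-m}\varepsilon/16$.

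In an odd frame, counter $j$ stores the value $k$ by having its mark near $p_j(1+\varepsilon2^{-k})$.

### C. The rules

For each nonhalting state $q$ and each test outcome, create a separate list of rules. Let $\boldsymbol\zeta$ be the corresponding update. The list begins with the test rule for that outcome and continues with the last four rows below, in order.

| Rule | Parity | Reference | Coefficient |
|---|---|---|---|
| test, outcome zero | even | $j(q)$ | $1/\big(2(1-p_{j(q)})\big)$ |
| test, outcome positive | even | $0$ | $\frac12\big(1-\frac34\varepsilon8^{-j(q)}\big)$ |
| mark $j$, for $j=1,\dots,m$ | even | $j$ | $p_{j,\zeta_j}/(1-p_j)$ |
| close the frame | even | $0$ | $1$ |
| mark $j$, for $j=m,\dots,1$ | odd | $j$ | $p_j/(1-p_{j,\zeta_j})$ |
| close the frame | odd | $0$ | $1$ |

Each rule enables only its successor in the list. The last rule enables both test rules of the next state, or nothing if that state is halting. The firing times of the closing rules define $R_1,R_2,\dots$.

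Every rule resets its own two stamps. In addition:

- A mark rule for counter $j$ resets $e_r$ for all rules of the opposite parity with reference $j$.
- A closing rule resets $i_r$ for all rules, and $e_r$ for all rules of its own parity with reference $0$.

These resets produce the stamps assumed in (9). Consider a rule enabled in frame $\nu$. It has not yet fired in that frame, so $i_r=R_\nu$. If its reference is $j\ge1$, then $e_r$ was last reset by mark $j$ of frame $\nu-1$. If its reference is $0$, then $e_r$ was last reset when frame $\nu-2$ closed, at time $R_{\nu-1}$. Appendix C supplies the stamps needed at the start.

## V. Concluding Remarks

The continuity condition of [3] can be strengthened only to a limited extent:

- For regular utilities and almost all capacities, continuity at the optimal prices is necessary as well as sufficient.
- At the remaining capacities it need not be necessary, and convergence from a given initial price is undecidable.

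The failures in our construction are sparse. Frames grow geometrically, so only $O(\log t)$ of the first $t$ iterations contain a deviation. The theorem concerns whether inelastic flows ever obtain uninterrupted service, and makes no claim about time-averaged utility.

We have not settled whether convergence from *every* initial price is decidable. It is also open whether undecidability persists with a single inelastic source, or with smooth sigmoidal utilities in place of on-off ones.

## Appendix A: Proof of Lemma 1

*Proof:* For $k\ge2$ we have $0<h_l\alpha(k)\le3/4$. By (7), the sign of $y_l$ is preserved and

$$y_l(t)=y_l(t')\prod_{k=t'}^{t-1}(1-h_l\alpha(k)).$$

For $\theta=0$, the expression to be bounded is exactly zero, by (4). In the other cases we use $\ln(1-x)=-x+O(x^2)$.

For $\theta=1$, the logarithm of the product is $-(1+\eta\rho_l)\sum_{k=t'}^{t-1}1/k+O(1)$. Also $\ln(\alpha(t')/\alpha(t))=\sum_{k=t'}^{t-1}1/k+O(1)$. The expression is therefore $O(1)$.

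For $0<\theta<1$, it is

$$O\Big(\ln t+\sum_{k<t}k^{-2\theta}\Big)=O\big(t^{\max(1-2\theta,0)}\ln t\big).$$

Here $1+\tau(t)$ is bounded below by a positive multiple of $t^{1-\theta}$, and $\max(1-2\theta,0)<1-\theta$. Hence some $a<1$ suffices. ■

## Appendix B: Proof of Lemma 2

*Proof:* **Between events.** Each inequality in (P2) compares links with the same decay rate. Thus (P1) and (P2) persist until a source deviates. While they hold, the route sums $Y$ satisfy the following.

- Every reset source has $Y<0$, by (P1).
- The wipe source has $Y<0$, by the second inequality of (P2).
- Every write source has $Y>0$, by the first inequality.
- Every probe $r\notin\mathcal N$ has $Y>0$, by the first and third inequalities.
- Every probe $r\in\mathcal N$ has
$$Y=I_r-|E_r|+\Phi_r,\qquad0<\Phi_r\le\sum_{r'}V_{r'},\tag{11}$$
where $\Phi_r$ is the contribution of its $B$, $T$, and $V$ links.

So only an enabled probe can deviate first. If none is enabled, all links remain free. Then $\mathbf y(t)\to0$, because $\sum_t\alpha(t)=\infty$. This proves part 1.

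**Time of the next event.** Consider iterations up to and including the first deviation, as long as $\tau=\tau(t)\le6\Delta$. By (P3) and Lemma 1, there is a constant $C_2$ such that every link satisfies

$$\left|\ln\frac{|y_l(t)|}{\alpha(t)}+\rho_l(\tau-m_l)\right|\le\Omega:=C_2\Delta^a.\tag{12}$$

Together with (3), this gives, for each enabled rule $r'$,

$$\left|\ln\frac{I_{r'}}{|E_{r'}|}-\frac{d_{r'}-\tau}{\gamma_{r'}}\right|\le2\Omega.\tag{13}$$

By (11), probe $r'$ has $Y>0$ while $\tau<d_{r'}-2\gamma_{r'}\Omega$.

For rule $r$, the hypotheses give $F(d_r-\sigma)\ge5\Delta\ge d_r-e_r$. Since $F\ge2$, for $\tau\ge d_r$ we obtain

$$\begin{aligned}\ln\frac{\Phi_r}{|E_r|}&\le\ln(nK)+2\Omega-F(\tau-\sigma)+(\tau-e_r)\\ &\le\ln(nK)+2\Omega-(\tau-d_r).\end{aligned}$$

Hence $I_r/|E_r|$ and $\Phi_r/|E_r|$ are both below $1/2$ once $\tau-d_r$ exceeds a suitable constant times $\Delta^a$. Probe $r$ then has $Y<0$.

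The clock is unbounded and its increments are at most $1$. For large $\Delta_*$, the first deviation therefore occurs at an iteration $t$ with $|\tau(t)-d_r|\le C\Delta^a$. We take $\Delta_*$ large enough that $C\Delta^a$ and every $2\gamma_{r'}\Omega$ are below $\delta\Delta/4$. Then $\tau(t)\le6\Delta$, and probe $r$ is the only source that deviates at $t$.

**The next three iterations.** We have $\tau(t)-m_l\ge\delta\Delta/2$ and $\rho_l\ge1$ for all links. By (12),

$$|y_l(t)|/\alpha(t)\le\exp(\Omega-\delta\Delta/2).$$

This tends to zero as $\Delta\to\infty$. Also $t\ge\tau(t)\ge\delta\Delta/2$, so $\alpha(t+i)/\alpha(t)\to1$ for $i\le3$. Finally, $h_l\alpha(t)\le1/(1000L)+1/t$.

We claim that the deviating sources are exactly:

- at $t$, probe $r$;
- at $t+1$, the wipe source and the reset sources $r'\in\mathcal E(r)$;
- at $t+2$, write $r$.

This sequence produces the following values of $y_l/\alpha(t)$. Links not listed stay free and have nominal value $0$.

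| Link | $t+1$ | $t+2$ | $t+3$ |
|---|---|---|---|
| $E_r$ | 1 | −1 | −1 |
| $E_{r'}$, $r'\in\mathcal E(r)\setminus\{r\}$ | 0 | −2 | −2 |
| $T_{r'}$, $r'\in\mathcal E(r)$ | 1 | −1 | −1 |
| $I_r$ | 1 | 1 | 1 |
| $I_{r'}$, $r'\in\mathcal I(r)\setminus\{r\}$ | 0 | 0 | 5 |
| $B_r$ | 1 | −1 | 4 |
| $B_{r'}$, $r'\notin\mathcal N(r)\cup\{r\}$ | 0 | −2 | 3 |
| $B_{r'}$, $r'\in\mathcal N(r)$ | 0 | −2 | −2 |
| each link of $V_r$ | 0 | 0 | 5 |
| each link of $V_{r'}$, $r'\ne r$ | 1 | 1 | 1 |
| each link of $P$ | 0 | −2 | −2 |

By (7), each step adds an error of at most $6/(1000L)$ per link, plus terms that vanish as $\Delta\to\infty$. For large $\Delta_*$, each entry is therefore accurate within $1/(10L)$, and each route sum within $1/10$. We verify the claim one column at a time, using the nominal values.

At $t+1$, every probe and every write source other than write $r$ crosses a bundle $V_{r'}$ with $r'\ne r$. For probes this uses $n\ge3$. These sources have $Y\ge K$ and are silent. Write $r$ crosses $B_r$, has $Y=1$, and is silent too. The wipe source and the reset sources in $\mathcal E(r)$ have $Y\ge1$, so they deviate. The other reset sources cross only free links, which are still negative.

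At $t+2$, every probe has $Y\ge K-n-4>1$. Every write source other than write $r$ has $Y\ge K-2n>1$. The reset and wipe sources cross only negative links. Write $r$ has $Y\le-1$, so it alone deviates. This proves the claim.

**The new configuration.** The last column gives (P1) for the enabled set $\mathcal N(r)$. The inequalities of (P2) follow from $K>3n$, $2K>4n$, and $3>2$, each with room for the errors.

The listed links are exactly those whose stamps become $\tau(t)$. They satisfy (P3) with $t_l=t+3$, since their nominal magnitudes lie in $[1,5]$ and $\rho_l(\tau(t+3)-\tau(t))\le3\eta F$. The other links keep their stamps and their values of $t_l$. All deviations remain below $10$ in magnitude, and $\tau(t+3)\le\tau(t)+1$.

At iteration $t$, the links of probe $r$ have excess load $1-h_ly_l(t)\ge1/2$. At $t+1$ the wipe source is silent. ■

## Appendix C: Proof of Theorem 1 and Its Corollaries

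*Proof of Theorem 1:* Apply the construction of section III to the program and the parameter $\delta$ of section IV. Property 1 holds by construction. The parameter $\theta$ enters the network only through (4).

**The optimum.** The allocation $\mathbf x^*$ is price-based at $\boldsymbol\lambda^*=(\Lambda,\dots,\Lambda)$ and fills every link. Both are therefore optimal, and the gap is zero.

Any optimal price must induce the elastic rates $20$, so it equals $\boldsymbol\lambda^*$. Any optimal allocation is price-based at $\boldsymbol\lambda^*$ and fills every link, so its elastic rates are $20$. The links $I_r$ and $V_r$ then leave no room for probes or write sources. Filling $E_r$ and $P$ requires the reset and wipe sources to be on. This proves property 2.

**The initial prices.** Let $\Delta_{-1}=2^{A(w+1)}$, where the integer $A$ is chosen below and depends only on the network and $\theta$. In the fictitious frame $(-\Delta_{-1},0]$, place mark $j$ at position $p_j(1+\varepsilon2^{-k_j(0)})$.

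Set $\sigma=0$ and all $i_r=0$. For even rules, let $e_r$ be the time of the reference in frame $-1$. For odd rules, let $e_r=0$. Enable the two test rules of the initial state.

Define $\mathbf y$ as follows:

- it is $1$ on every $I_r$ and on every link of every $V_r$;
- it is $-2$ on every link of $P$;
- $B_r=-2$ for enabled rules, and $B_r=3$ for the others;
- $E_r=-\exp(e_r)$ and $T_r=-\exp(Fe_r)$.

With all $t_l=2$, this vector satisfies (P1)–(P3). So does any vector within one percent of it in each coordinate. Compute such a rational vector $\mathbf y^w$, and put $\lambda_l^w=10-y_l^w$. The conditions on $\mathbf y$ are strict inequalities. By (6), every run starting near $\boldsymbol\lambda^w$ represents the initial configuration at $t=2$.

**One frame.** Below, constants in $O(\cdot)$ depend only on the network and $\theta$. Suppose that all completed frames have grown by a factor of at least $3/2$. Put $\Delta=\Delta_{\nu-1}$, so that $R_\nu\le3\Delta$.

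Suppose also that the nominal positions of the test and mark rules of frame $\nu$ lie in their slot intervals. If the frame is even, suppose that the two test positions differ by at least $\delta$.

By (9), each rule of the frame has $d_r\le5\Delta$ and $d_r-e_r\le3\Delta$. Successive due times differ by at least $2\delta\Delta$, as do the due times of the two tests. The first is at least $R_\nu+2\delta\Delta$.

For large $A$, we have $\Delta\ge\Delta_*$ and $C\Delta^a\le\delta\Delta$, so Lemma 2 applies to each event in turn. The earlier test fires if the frame is even, and the remaining rules of the frame fire in the listed order. Each fires within $C\Delta^a$ of its due time. Consequently

$$\Delta_\nu=2\Delta+O(\Delta^a)\ge\tfrac32\Delta,$$

and every actual position differs from its nominal position by $O(\Delta^{a-1})$.

**One machine step.** Write the position of mark $j$ in frame $2N-1$ as

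$$p_j(1+u_j),\qquad u_j=\varepsilon\,2^{-k_j(N)}\xi_j(N).$$

We prove by induction that the first $N$ machine steps are simulated correctly and that $|\xi_j(N)-1|\le1/8$. Initially $\xi_j(0)=1$.

Let $q$ be the current state, assumed nonhalting, and let $j=j(q)$. By (10), the zero test and the positive test have nominal positions

$$\tfrac12\big(1-8^{-j}u_j\big)\qquad\text{and}\qquad\tfrac12\big(1-\tfrac34\varepsilon8^{-j}\big).$$

If $k_j(N)=0$, then $u_j\ge7\varepsilon/8$. Otherwise $u_j\le9\varepsilon/16$. In both cases the correct test is earlier, by at least $8^{-m}\varepsilon/16\ge\delta$.

By (10), the nominal test and mark positions of frame $2N$ lie in their slot intervals, so the analysis of one frame applies. For every counter $j$, the mark lands at $p_{j,\zeta_j}(1+u_j')$, where

$$u_j'=-8^{-j}u_j+O(\Delta_{2N-1}^{a-1}).$$

Applying (10) again, its nominal relative displacement in frame $2N+1$ is $2^{-\zeta_j}u_j+O(\Delta_{2N-1}^{a-1})$. For large $A$, this is at most $3\varepsilon$ in magnitude. That frame therefore also runs as intended, and mark $j$ lands at

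$$p_j\big(1+2^{-\zeta_j}u_j+O(\Delta_{2N-1}^{a-1})\big).$$

Now $k_j(N+1)=k_j(N)+\zeta_j$ and $\Delta_{2N-1}\ge2^N\Delta_{-1}$. By (8),

$$|\xi_j(N+1)-\xi_j(N)|=O\Big(2^{\,w+2\sqrt{N+1}-(1-a)N}\,\Delta_{-1}^{a-1}\Big).$$

The sum of these bounds over all $N\ge0$ is $O(2^{\,w-(1-a)A(w+1)})$. One sufficiently large $A$ makes it at most $1/8$ for every $w$. This completes the induction. Since $A$ is a fixed integer, the map $w\mapsto\boldsymbol\lambda^w$ is computable.

If $\mathcal M$ halts, the enabled set becomes empty, and part 1 of Lemma 2 gives convergence. Otherwise infinitely many rules fire. Each firing overloads a link and interrupts the wipe source for one iteration, so the rates have no limit. This proves property 3. ■

*Proof of Corollary 1:* Replace the first line of (5) by

$$\phi_l(\pi)=\Lambda+y_l^w+20-b_l-\pi,\qquad0\le\pi\le20.$$

Again $\phi_l(20)\ge40$, so the utilities have the required form. The demands for $\pi\ge\Lambda-10$ are unchanged, and so is the optimum. Starting from $\boldsymbol\lambda(1)=\mathbf 0$ now gives $\mathbf y(2)=\mathbf y^w$. The rest of the run is as above. ■

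*Proof of Corollary 2:* Each simulated machine step contains an iteration at which an on-off rate changes. A computable bound, evaluated at $\boldsymbol\lambda^w$, would therefore bound the running time of $\mathcal M$ on $w$ whenever it halts. Running $\mathcal M$ for that many steps would decide halting. ■

## Appendix D: Proof of Theorem 2

*Proof:* Suppose $\mathbf x(t)$ converges to an optimal allocation $\bar{\mathbf x}$. We first show that the duality gap is zero.

A maximizer $x$ at route price $\pi$ satisfies $\pi x\le U_s(M_s)-U_s(0)$. A link with a sufficiently high price is therefore underloaded, and its price falls. Price increments are bounded, so $\boldsymbol\lambda(t)$ is bounded. Let $\bar{\boldsymbol\lambda}$ be a limit point. By continuity of the utilities, $\bar{\mathbf x}$ is price-based at $\bar{\boldsymbol\lambda}$.

If $\bar{\mathbf x}$ leaves slack on link $l$, then $\lambda_l(t)$ is eventually zero, because $\sum_t\alpha(t)=\infty$. Hence $\bar{\mathbf x}$ fills every link with $\bar\lambda_l>0$, and the gap is zero.

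Now suppose the price-based allocation is discontinuous at some optimal price $\boldsymbol\lambda^*$. By compactness, uniqueness of all maximizers at $\boldsymbol\lambda^*$ would imply continuity. So some source $s_0$ has several maximizers at its route price $\pi$. Since its utility is strictly increasing, $\pi>0$.

Let $J=\{l:\lambda_l^*>0\}$. This set meets $L(s_0)$. As the gap is zero, $\bar{\mathbf x}$ is price-based at $\boldsymbol\lambda^*$ and fills all links in $J$. For some choice of the locally Lipschitz functions $f_s$ in the definition of regularity, the vector $(c_l)_{l\in J}$ therefore lies in the image of

$$\{\boldsymbol\lambda\in\mathbb R_+^J:\lambda^{s_0}=\pi\}$$

under the map

$$\boldsymbol\lambda\longmapsto\Big(\sum_{s:l\in L(s)}f_s(\lambda^s)\Big)_{l\in J},$$

where prices outside $J$ are zero.

The domain lies in a hyperplane of $\mathbb R^J$, and the map is locally Lipschitz. Its image thus has measure zero in $\mathbb R^J$. There are finitely many choices of $s_0$, $\pi$, $J$, and the functions $f_s$. All such capacity vectors therefore lie in one null set that depends only on the routes and utilities. ■
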